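# Identifiability of principal subspaces under unknown non-normal elliptical noise

Claude

*Autonomous unpublished manuscript*

**HIGHLIGHTS**

- In dimension at least two, a proper subspace carrying an arbitrary signal is identifiable under independent non-normal elliptical noise of unknown shape and generator.
- At every such distribution the subspace has an asymptotically normal estimator with rate $n^{-1/2}$. No skewness or moment condition is needed.
- In dimension at least two, finite location mixtures of an unknown elliptical distribution are identifiable for any number of components.

**AMS subject classifications:** primary 62H25; secondary 62H30, 62E10, 62G05

**Keywords:** Deconvolution; Elliptical distribution; Errors in variables; Location mixtures; Pompeiu problem; Self-consistency

**ABSTRACT**

Principal subspace theorems for mixtures concern the sum of a signal in a proper subspace and an independent spherical noise. If the noise is only elliptical, with unknown shape matrix and unknown generator, it is not clear that the observed distribution determines the subspace at all. We prove that it does whenever the dimension is at least two and the noise is not normal. The signal may have any distribution on any proper affine subspace, no moments are needed, and the noise distribution is also determined. At every such distribution, the subspace and the shape matrix have asymptotically normal estimators with rate $n^{-1/2}$. A second theorem, also in dimension at least two, allows any elliptical noise. It identifies both distributions within the class of signals whose support is compact, has Lebesgue measure zero and has a connected complement. This class includes all finite location mixtures.

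## 1. Introduction

Many multivariate methods rest on the idea that the data scatter around a simpler object, such as a few points, a subspace or a curve. The usual model for this idea is

$$
X=V+U, \tag{1}
$$

where the noise $V$ and the signal $U$ are independent random vectors in $\mathbb R^p$. We assume throughout that $p\ge2$.

When $V$ is spherical and $U$ lies in a subspace, that subspace governs the summaries of $X$. A random vector $Y$ is self-consistent for $X$ if $E[X\mid Y]=Y$ [19]. Tarpey and Loperfido [21] showed that, for centered $X$, the projection of $X$ onto the subspace is self-consistent. They proposed to estimate a one-dimensional subspace by maximizing skewness, and they ended by asking about elliptical noise and about signals with little skewness.

If the shape of the elliptical noise is known, a linear transformation restores the spherical model. The difficulty arises when neither the shape nor the radial distribution is known. An elongated cloud of points may then owe its form to the signal or to the noise, and the first question is whether the two can be told apart. We begin with some definitions.

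**Definition 1.1.** A random vector $V$ is *elliptical with shape $\Sigma$ and generator $f$* if
$$E e^{it^\top V}=f(Q(t)),\qquad Q(t)=t^\top\Sigma t,$$
where $\Sigma$ is positive definite and $\det\Sigma=1$.

No density or moments are assumed. The noise is symmetric about zero, so any location parameter is part of $U$. We regard $V=0$ as normal, and as elliptical with every shape. Any other elliptical vector has only one shape, since two shapes would give $f(s)=f(\lambda s)$ for some $0<\lambda<1$ and hence $f\equiv1$.

**Definition 1.2.** The *principal subspace* $S$ of (1) is the linear subspace parallel to the affine hull of the support of $U$.

For spherical noise and finite variances, $S$ is spanned by the first $\dim S$ principal component directions. For elliptical noise this is false in general.

**Definition 1.3.** A set $K\subset\mathbb R^p$ is *thin* if it is compact, has Lebesgue measure zero and has a connected complement.

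Finite sets are thin. So are compact sets of zero $(p-1)$-dimensional Hausdorff measure, and graphs of continuous functions on compact subsets of $\mathbb R^{p-1}$. In each case every point outside $K$ is the origin of a ray that misses $K$.

Our main result is that the distribution of $X$ determines $S$ and the distribution of $V$, provided that $S\neq\mathbb R^p$ and $V$ is elliptical and not normal. A single direction free of signal is enough, and this direction need not be known. Our second result is that, for any elliptical noise, both terms of (1) are identifiable within the class of signals with thin support.

Section 2 reviews earlier work. Section 3 proves the main result, and Section 4 treats thin supports. Section 5 constructs estimators. Section 6 shows by an example why skewness and kurtosis cannot do the same job, and Section 7 discusses limitations.

## 2. Prior results

The principal subspace theorem for elliptical distributions is due to [20]. Versions for model (1) with spherical noise were proved in [15] and [21]. These theorems take the geometry of the noise as given.

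For noise of unknown geometry, the classical results assume normality or independent coordinates. Reiersøl [16] showed that a line in the plane, observed with normal errors of unknown covariance, is identifiable exactly when the signal is not normal. He also treated independent errors, and [1] contains multivariate results of that kind. Normal noise is also the setting of non-Gaussian component analysis [2] and of the uniqueness theorems for linear structures in [13, Chapter 10].

For finite mixtures of elliptical distributions, invariant coordinate selection [22] recovers Fisher's discriminant subspace from two scatter matrices, under a condition on the multiplicity of an eigenvalue. Identifiability of such mixtures was studied in [10] for specified families of generators. For univariate location mixtures of an unknown symmetric distribution, [3] and [12] obtained identifiability with two or three components, apart from exceptional parameter values.

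Deconvolution with an unknown noise distribution was treated in [7] for symmetric noise, under an indecomposability condition on the signal. The closest results to ours are those of [9] and [5], where the noise is arbitrary except that it splits into two independent blocks. Independent errors are also assumed in the nonparametric regression model of [18]. An elliptical vector with two independent blocks is normal, so these results do not cover non-normal elliptical noise. Recent work on signal subspaces [8, 23] instead takes the observation itself to be elliptical. One reason given in [8] is that the distributions of an unobserved signal and noise cannot be estimated nonparametrically.

Our proofs borrow three ideas. Removing unknown functions by differentiation and then applying Marcinkiewicz's theorem is the method of [13], where the functions depend on linear forms. Lemma 2 below provides a counterpart for quadratic forms. Continuing an identity of characteristic functions away from the origin is used in [9]. Lemma 6 is a standard argument from the Pompeiu problem [4, 24].

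## 3. Main results

Write $\Psi$ for the characteristic function of $U$. The objects in a second representation $\tilde V+\tilde U$ of the form (1) carry a tilde. We use two classical facts [14, Chapter 7].

**(F1)** A univariate characteristic function that agrees near zero with an entire function agrees with it everywhere, and the distribution has all exponential moments.

**(F2)** (Marcinkiewicz) If a characteristic function is the exponential of a polynomial, the distribution is normal. By (F1), it suffices that this form holds near zero.

Since no moments are assumed, derivatives are taken in the sense of generalized functions. For a positive definite quadratic form $Q$ and a generalized function $G$ on $(0,\delta)$, the composition $G(Q)$ is defined on $\{0<Q<\delta\}$ and obeys the chain rule [11, Section 6.1]. A *$Q$-sum* is a finite sum $\sum_j c_j(t)G_j(Q(t))$ with real polynomials $c_j$. Because $p\geq2$, the form $Q$ is irreducible over the reals. In particular, it does not divide a product of nonzero real linear forms.

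The main theorem needs two lemmas.

**Lemma 1.** *Let $c_0,\dots,c_m$ be homogeneous real polynomials. Suppose that $c_0$ is not divisible by $Q$ and has higher degree than the others. If $\sum_{j=0}^m c_jG_j(Q)=0$ on the intersection of $\{0<Q<\delta\}$ with a nonempty open cone, then $G_0=0$ on $(0,\delta)$.*

**Proof.** Let $W$ be the part of the ellipsoid $\{Q=1\}$ inside the cone. Suppose that $c_0$ agrees on $W$ with a polynomial $c$ of lower degree. By analyticity $c_0-c$ vanishes on the whole ellipsoid, so it is divisible by $Q-1$. Comparing terms of highest degree shows that $Q$ divides $c_0$, a contradiction.

Hence $c_0$ is not a linear combination of $c_1,\dots,c_m$ on $W$. There is therefore a test function $\eta$ on $W$ with $\int c_0\eta=1$ and $\int c_j\eta=0$ for $j\ge1$. In the coordinates $t=\sqrt s\,\omega$, with $\omega\in W$, the hypothesis reads
$$\sum_j c_j(\omega)\,s^{(\deg c_j)/2}G_j(s)=0 .$$
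Integrating against $\eta$ gives $G_0=0$. ∎

The next lemma separates functions of different quadratic forms. We write $\partial_a$ for the derivative along a vector $a$.

**Lemma 2.** *Let $Q_1,\dots,Q_m$ be positive definite quadratic forms, no two of them proportional. Let $g_1,\dots,g_m$ be continuous on an interval $[0,\delta)$, and let $a_1,\dots,a_r$ be nonzero vectors. If*
$$
\partial_{a_1}\cdots\partial_{a_r}\sum_{j=1}^m g_j(Q_j(t))=0 \tag{2}
$$
*near the origin, then each $g_j$ is a polynomial on some interval $[0,\delta')$.*

**Proof.** It suffices to treat $g_1$. Fix $j\ge2$, and choose linear coordinates in which $Q_j=\sum t_i^2$ and $Q_1=\sum\alpha_it_i^2$ with $\alpha_1\ne\alpha_2$. The vector field $Z_j=t_1\partial_2-t_2\partial_1$ satisfies
$$Z_jQ_j=0,\qquad Z_jQ_1=2(\alpha_2-\alpha_1)t_1t_2 .$$
Thus $Z_jQ_1$ is a product of two nonzero linear forms.

On a $Q_j$-sum, $Z_j$ acts only on the polynomial coefficients. It maps the finite-dimensional space of polynomials of degree at most $d$ into itself. By the Cayley–Hamilton theorem, every $Q_j$-sum is annihilated by $\pi(Z_j)$ for some monic real polynomial $\pi$.

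The $j$th term of (2) is a $Q_j$-sum, and it remains one after any differential operator with real polynomial coefficients is applied. Choose $\pi_2$ so that $\pi_2(Z_2)$ removes the second term. Then choose $\pi_3$ so that $\pi_3(Z_3)$ removes what has become of the third, and so on. We obtain $D[g_1(Q_1)]=0$ on a punctured neighborhood of the origin, where
$$D=\pi_m(Z_m)\cdots\pi_2(Z_2)\,\partial_{a_1}\cdots\partial_{a_r}.$$

Let $n_j=\deg\pi_j$ and $N=r+n_2+\dots+n_m$. Each $Z_j$ preserves degrees of homogeneity, and each $\partial_{a_i}$ lowers them by one. By the chain rule,
$$D[g_1(Q_1)]=\sum_{i=0}^N c_i\,g_1^{(i)}(Q_1),$$
where $c_i$ is zero or homogeneous of degree $2i-r$, and
$$c_N=\prod_{i=1}^r\partial_{a_i}Q_1\ \prod_{j=2}^m(Z_jQ_1)^{n_j}.$$
This is a product of nonzero linear forms, so $Q_1$ does not divide it. Lemma 1 gives $g_1^{(N)}=0$ on an interval $(0,\delta')$, and continuity completes the proof. ∎

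We can now prove the main result.

**Theorem 3.** *Suppose that $V+U$ and $\tilde V+\tilde U$ have the same distribution, where $V$ and $\tilde V$ are elliptical and each of $U$ and $\tilde U$ is concentrated on a proper affine subspace. If $V$ is not normal, then:*

1. *the supports of $U$ and $\tilde U$ have the same affine hull, so that $S=\tilde S$;*
2. *$V$ and $\tilde V$ have the same distribution;*
3. *$U$ and $\tilde U$ have the same distribution, provided that $f$ vanishes on no open interval or that $Ee^{\varepsilon\|U\|}<\infty$ for some $\varepsilon>0$.*

**Proof.** The hypothesis is
$$
f(Q(t))\Psi(t)=\tilde f(\tilde Q(t))\tilde\Psi(t),\qquad t\in\mathbb R^p. \tag{3}
$$
Near the origin put $g=\log f$ and $\psi=\log|\Psi|$, and define $\tilde g$ and $\tilde\psi$ in the same way. Then
$$
g(Q)-\tilde g(\tilde Q)=\tilde\psi-\psi. \tag{4}
$$
Choose nonzero vectors $a\perp S$ and $b\perp\tilde S$. Since $a^\top U$ is constant, $|\Psi|$ is invariant under translation along $a$. Hence $\partial_a\psi=0$ and $\psi(sa)=0$. The same holds for $\tilde\psi$ and $b$.

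It follows that $\partial_a\partial_b$ annihilates the left side of (4). If $\Sigma\ne\tilde\Sigma$, Lemma 2 shows that $g$ is a polynomial near zero. By (F2) every linear function of $V$ is then normal, contrary to assumption. Therefore $Q=\tilde Q$.

Both $\psi$ and $\tilde\psi$ are nonpositive. Evaluating (4) at $t=sa$ gives $g\le\tilde g$ near zero, and evaluating it at $t=sb$ gives $g\ge\tilde g$. Thus $f=\tilde f$ near zero, and (3) gives $\Psi=\tilde\Psi$ near the origin.

A relation $v^\top U=c$ holds almost surely if and only if $\Psi(sv)=e^{ics}$ for all small $s$. This proves part 1. In particular, $a^\top U$ and $a^\top\tilde U$ equal the same constant. Taking $t=sa$ in (3) now gives $f=\tilde f$ on all of $[0,\infty)$, which is part 2.

Finally, $\Psi=\tilde\Psi$ wherever $f(Q)\ne0$. Under the first condition of part 3 this set is dense. Under the second, $\Psi$ is analytic, and a characteristic function that is analytic near the origin is determined by its values there. ∎

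The first condition of part 3 holds for all scale mixtures of normals, including the multivariate $t$ and Cauchy distributions. It also holds whenever $V$ has an exponential moment.

**Example.** Non-normality is necessary. Let $V\sim N(0,C)$ with $C$ positive definite. Take a short vector $m\ne0$ in a hyperplane containing $S$, and an independent standard normal variable $z$. Then $\tilde V\sim N(0,C-mm^\top)$ and $\tilde U=U+zm$ give a second representation with a different noise. If $\dim S<p-1$, we can take $m\notin S$ and change the subspace too. Thus the conclusion of Theorem 3 singles out the normal as the only exception among nonzero elliptical distributions.

The first corollary returns to the setting of [21] and to that of [16].

**Corollary 4.**

1. *Suppose that in (1) $V$ is elliptical and not normal, $S\ne\mathbb R^p$ and $EX=0$. Then the projection $P$ onto $S$ along $\Sigma S^\perp$ is determined by the distribution of $X$, and $PX$ is self-consistent for $X$.*
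2. *Suppose that we observe $\xi+\delta$ and $\alpha+\beta^\top\xi+\epsilon$, where $\xi\in\mathbb R^{p-1}$ is not concentrated on a proper affine subspace. If $(\delta,\epsilon)$ is elliptical, not normal and independent of $\xi$, then $\alpha$, $\beta$ and the error distribution are identifiable.*

**Proof.** Theorem 3 determines $S$ and $\Sigma$, and hence $P$. Since $P\Sigma(I-P)^\top=0$, the reflection $2P-I$ preserves the distribution of $V$. It fixes $U$, because $EU=0$ implies $U\in S$. It therefore preserves the distribution of $X$, fixes $PX$ and reverses the sign of $X-PX$. This gives $E[X-PX\mid PX]=0$.

In part 2 the affine hull of the signal is the graph of $x\mapsto\alpha+\beta^\top x$, and Theorem 3 applies. ∎

Part 2 needs no instruments, replicates or known variance ratio, and $\xi$ may be normal. Lemma 2 also applies when the signal fills the space but has independent components, as in independent component analysis.

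**Corollary 5.** *Let $X=\sum_jV_j+\sum_i u_im_i+N$ be a finite sum of independent terms. Suppose that the $V_j$ are non-normal elliptical vectors with distinct shapes, the $u_i$ are non-normal scalars, the $m_i$ are pairwise linearly independent nonzero vectors, and $N$ is normal. Then the distribution of $X$ determines the set of shapes and the set of lines $\mathbb Rm_i$.*

**Proof.** Equate the logarithms of the characteristic functions of two such representations near the origin, and collect the elliptical terms by shape. Each term $u_im_i$ is removed by one derivative orthogonal to $m_i$, and the normal terms are removed by any three derivatives. By Lemma 2, each collected elliptical term is a polynomial. By (F2), no shape can occur in only one representation.

The terms of the form $\psi_i(m_i^\top t)$ from the two representations now differ, in total, by a polynomial. Suppose that the line $\mathbb Rm_1$ occurs in only one representation. For each other line, differentiate along a vector orthogonal to that line but not to $m_1$. A derivative of $\psi_1$ is then a polynomial near zero, so $u_1$ is normal by (F2). This is a contradiction. ∎

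## 4. Finite mixtures and curved signals

The centers of a mixture, or the points of a curve, may span all of $\mathbb R^p$, and then Theorem 3 does not apply. For bounded signals a topological condition can replace the linear one, and normal noise is no longer an exception.

If $U$ is bounded, $\Psi$ extends to an entire function on $\mathbb C^p$. For a complex number $c\ne0$, the quadric $\{z\in\mathbb C^p:Q(z)=c\}$ is a connected complex manifold, because $p\geq2$. Put $\Delta_\Sigma=\sum\Sigma_{ij}\partial_i\partial_j$.

We use the division theorem [11, Theorem 7.3.2]. For a compactly supported generalized function $T$, an equation $\pi(D)w=T$ with constant coefficients has a compactly supported solution if and only if $\hat T/\pi$ is entire. In that case the supports of $w$ and $T$ have the same convex hull.

**Lemma 6.** *Let $T$ be a generalized function supported on a thin set $K$, and suppose that $\hat T$ vanishes on a complex quadric $\{Q=c\}$ with $c\ne0$. Then $T=(\Delta_\Sigma+c)w$ for some $w$ supported on $K$. If $T$ is a finite measure, then $T=0$.*

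**Proof.** The gradient of $Q$ does not vanish on the quadric, so $\hat T/(Q-c)$ is entire. The division theorem gives a compactly supported solution $w$. On the complement of $K$ it solves a homogeneous elliptic equation with constant coefficients, so it is real analytic there. It vanishes near infinity and the complement is connected, so $w$ is supported on $K$.

Moreover $w=E*T$, where $E$ is a locally integrable fundamental solution of $\Delta_\Sigma+c$. If $T$ is a finite measure, $w$ is therefore a locally integrable function. Since it is supported on a null set, $w=0$ and $T=0$. ∎

One can always enlarge a signal by moving a bounded summand of the noise into it. The next theorem shows that a thin signal is the unique smallest bounded signal compatible with the data.

**Theorem 7.** *Suppose that $V+U$ and $\tilde V+\tilde U$ have the same distribution, where $V$ and $\tilde V$ are elliptical, $U$ has thin support $K$, and $\tilde U$ has compact support $\tilde K$. Then $\tilde V$ has the shape $\Sigma$ of $V$, and*
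$$
\operatorname{conv}\tilde K=\operatorname{conv}K+\{x:x^\top\Sigma^{-1}x\le r^2\} \tag{5}
$$
*for some $r\ge0$. If $r=0$, then $\tilde U$ has the distribution of $U$ and $\tilde V$ has the distribution of $V$.*

**Proof.** By (3), the ratio $\tilde\Psi/\Psi$ equals $f(Q)/\tilde f(\tilde Q)$ near the origin of $\mathbb R^p$, so it is even. For each real vector $e\ne0$ we can therefore write
$$\tilde\Psi(ze)/\Psi(ze)=H_e(z^2),$$
with $H_e$ meromorphic on $\mathbb C$ and $H_e(0)=1$.

*Step 1: the shape.* Suppose that $\tilde\Sigma\ne\Sigma$. We show that $\tilde V=0$, in which case $\tilde V$ also has shape $\Sigma$.

Choose $e_1,e_2$ with $\tilde Q(e_1)=\tilde Q(e_2)$, $Q(e_1)=1$ and $Q(e_2)=\lambda<1$, and put $R=H_{e_1}/H_{e_2}$. For small $s\ge0$ we have $f(s)/f(\lambda s)=R(s)$, and hence
$$f(s)=\prod_{j\ge0}R(\lambda^js).$$
Since $R(s)=1+O(|s|)$, the product defines a meromorphic function $h$ on $\mathbb C$. In the same way $\tilde f$ agrees near zero with a meromorphic function $\tilde h$. By the identity theorem,
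$$h(Q)\Psi=\tilde h(\tilde Q)\tilde\Psi\quad\text{on }\mathbb C^p .$$

Suppose that $h$ has a pole at $c$, where necessarily $c\neq0$. The form $\tilde Q$ is not constant on $\{Q=c\}$, so the right side is holomorphic at a dense set of points of this quadric. Then $\Psi$ vanishes on the quadric, contrary to Lemma 6. So $h$ is entire. Likewise, a zero of $\tilde h$ at $c$ would force $\Psi$ to vanish on $\{\tilde Q=c\}$. So $\tilde h$ has no zeros.

By (F1), $V$ has all exponential moments, and hence so do $X$ and $\tilde V$. Put $\Lambda(s)=\log E\exp(se^\top\tilde V)$, where $\tilde Q(e)=1$. Since both signals are bounded,
$$\big|\log Ee^{t^\top\tilde V}-\log Ee^{t^\top V}\big|\le C\|t\| .$$
Apply this in two directions with equal values of $Q$ and unequal values of $\tilde Q$. We get $|\Lambda(s)-\Lambda(\rho s)|\le C's$ for all $s\ge0$ and some $0<\rho<1$. Summing over $s,\rho s,\rho^2s,\dots$ gives $\Lambda(s)\le C's/(1-\rho)$, so $\tilde V$ is bounded.

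Thus $\tilde h(z^2)$ is an even entire function of exponential type without zeros. By Hadamard's factorization theorem it is constant, and $\tilde V=0$.

*Step 2: the convex hull.* We may now take $\tilde\Sigma=\Sigma$ and, after a linear transformation, $\Sigma=I$. The function $H=H_e$ is the same for all unit vectors $e$, and
$$
\tilde\Psi=H(Q)\Psi\quad\text{on }\mathbb C^p. \tag{6}
$$
By Lemma 6, $H$ has no poles. So $F(z)=H(z^2)=\tilde\Psi(ze)/\Psi(ze)$ is entire and even.

For large $M$, multiplying the numerator and the denominator by $e^{iMz}$ makes both bounded in the upper half-plane. Krein's theorem [17, Theorems 6.17 and 6.18] states that a nonzero entire function which is a quotient of bounded analytic functions in each of the upper and lower half-planes is of exponential type. Its type is the larger of the two numbers $\limsup_{s\to\infty}s^{-1}\log|F(\pm is)|$. In our case the type $r\geq 0$ is
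$$r=\lim_{s\to\infty}\frac1s\log\frac{E\exp(se^\top\tilde U)}{E\exp(se^\top U)}=\max_{x\in\tilde K}e^\top x-\max_{x\in K}e^\top x .$$
This holds for every unit vector $e$, which proves (5).

*Step 3: the case $r=0$.* Write $F(z)=\sum_jc_jz^{2j}$. As $F$ has type zero, for every $\varepsilon>0$ we have $|c_j|\le C_\varepsilon\varepsilon^{2j}/(2j)!$.

Let $k_\eta$ be the Cauchy density proportional to $\eta(\eta^2+\|x\|^2)^{-(p+1)/2}$, whose characteristic function is $e^{-\eta\|t\|}$. Let $u_\eta$ and $\tilde u_\eta$ be the convolutions of $k_\eta$ with the distributions of $U$ and $\tilde U$. Fourier inversion in (6) gives
$$\tilde u_\eta=\sum_jc_j(-\Delta)^ju_\eta .$$
The termwise inversion is justified by taking $\varepsilon<\eta$.

Suppose that $x$ has distance more than $\delta$ from $K$. For $y\in K$ and $\zeta\in\mathbb C^p$ with $\|\zeta\|\le\delta/3$, we have $\operatorname{Re}Q(x+\zeta-y)\ge\delta^2/3$. Hence $u_\eta(x+\zeta)$ is holomorphic in $\zeta$ and bounded by $C_\delta\eta$. Cauchy's estimates give
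$$|\Delta^ju_\eta(x)|\le C_\delta\,\eta\,(2j)!\,(3p/\delta)^{2j}.$$
Taking $\varepsilon=\delta/(6p)$, we see that $\tilde u_\eta(x)\to0$ as $\eta\to0$, uniformly over such $x$. Therefore $\tilde K\subset K$.

Lemma 6 now applies to $\tilde U$ as well, so by (6) $H$ has no zeros. Hadamard's theorem gives $F\equiv1$, that is, $\tilde\Psi=\Psi$. The real zeros of $\Psi$ are nowhere dense, so (3) gives $\tilde f=f$. ∎

**Corollary 8.** *In the class of models (1) with elliptical noise and a signal of thin support, the distribution of $X$ determines those of $U$ and $V$. In particular, for $p\ge2$, a finite location mixture of an unknown elliptical distribution determines its number of components, its weights, its centers and its component distribution.*

**Proof.** Apply Theorem 7 to two representations in both orders. Each convex hull contains the other, so $r=0$. ∎

Taking $K$ to be a graph gives a nonlinear version of Corollary 4(2). If the true covariate is bounded and the errors are elliptical and independent of it, then a continuous regression function is identifiable on the support of the covariate.

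Among compact null sets, the condition on the complement in Theorem 7 is necessary as well as sufficient.

**Proposition 9.** *Let $K$ be a compact null set with disconnected complement. Then there are a signal $U$ in $K$, a bounded signal $\tilde U$ with a density, and spherical noises $V$ and $\tilde V$ such that $V+U$ and $\tilde V+\tilde U$ have the same distribution and the two signal supports have the same convex hull.*

**Proof.** Let $\Omega$ be a bounded component of the complement. Let $w\ge0$ in $H_0^1(\Omega)$ be a first Dirichlet eigenfunction of $-\Delta$, with eigenvalue $\lambda>0$. Extend it by zero and normalize it so that $\int w=1$.

For a test function $\chi\ge0$ on $\mathbb R^p$, insert $\chi\min(w/\varepsilon,1)$ in the weak eigenvalue equation and let $\varepsilon\to0$. This gives $\int\nabla w\cdot\nabla\chi\le\lambda\int w\chi$. Hence $\mu=w+\lambda^{-1}\Delta w$ is a nonnegative measure. It has mass one and is supported on $\partial\Omega\subset K$.

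A spherical Cauchy density $\nu$ of sufficiently large scale satisfies $|\Delta\nu|\le\lambda\nu$. Then $\tilde\nu=\nu+\lambda^{-1}\Delta\nu$ is a spherical density, and $\mu*\nu=w*\tilde\nu$. The convex hulls agree by the division theorem. ∎

## 5. Estimation

Let $X_1,\dots,X_n$ be independent copies of $X$. Write $\varphi$ for the characteristic function of $X$ and $\varphi_n$ for its empirical version. We consider three models with elliptical noise.

- **(A)** $V$ is not normal, and $q=\dim S<p$ is unknown.
- **(B)** $V\ne0$, and $U$ has exactly $k$ support points, with $k$ known.
- **(C)** $V$ is unbounded, and $U$ has thin support.

A *candidate* is a triple $(\mu,\nu,\Gamma)$, where $\mu$ is a distribution and $\nu$ is an elliptical distribution with shape $\Gamma$. Put
$$J_n(\mu,\nu,\Gamma)=n^{1/4}\|\varphi_n-\hat\mu\hat\nu\|+\operatorname{tr}\Gamma ,$$
where the hats denote characteristic functions and the norm is that of $L^2$ with standard normal weight. A minimizer means any candidate within $1/n$ of the infimum.

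In (A), let $d_n(j)$ be the infimum of $J_n$ when $\mu$ is concentrated on an affine subspace of dimension $j$. Let $\hat q$ be the least $j$ with $d_n(j)\le d_n(p-1)+1$, and take a minimizer for $j=\hat q$. In (B), minimize $J_n$ over $\mu$ with at most $k$ support points. In (C), minimize $J_n+\operatorname{rad}\mu$, where $\operatorname{rad}\mu$ is the supremum of $\|x\|$ over the support of $\mu$.

**Theorem 10.** *In each of the three models, almost surely, the estimated shape converges to $\Sigma$ and the estimated noise distribution converges weakly to that of $V$. In (A), almost surely, $\hat q=q$ eventually and the estimated subspace converges to $S$. In (B) and (C), almost surely, the estimated signal distribution converges weakly to that of $U$.*

**Proof.** The norm $\|\varphi_n-\varphi\|$ has mean at most $n^{-1/2}$, and changing one observation changes it by at most $2/n$. By the bounded differences inequality and the Borel–Cantelli lemma, it is $o(n^{-1/4})$ almost surely. So $J_n\to\operatorname{tr}\Sigma$ at the true candidate.

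Consider any sequence of candidates along which $J_n$ is bounded. The shapes have determinant one and bounded trace, so they lie in a compact set of positive definite matrices. Also $\mu_n*\nu_n$ converges weakly to the distribution of $X$. If $U_n\sim\mu_n$ and $V_n\sim\nu_n$ are independent, symmetry gives
$$P(\|V_n\|>x)\le2P(\|V_n+U_n\|>x).$$
So $(\nu_n)$ is tight, and then so is $(\mu_n)$. Every subsequence thus has a further subsequence converging to a representation of $X$ with elliptical noise.

In (A), a limit of signals in $j$-dimensional affine subspaces lies in such a subspace. For $j<p$, Theorem 3 shows that the limit has the true noise and the true affine hull. Hence $d_n(j)\to\infty$ for $j<q$, and $d_n(j)\to\operatorname{tr}\Sigma$ for $q\le j<p$. The assertions for (A) follow.

In (B), the limit signal has finite support, and Corollary 8 applies.

In (C), let $\mu$ be the distribution of $U$. A limit $(\tilde\mu,\tilde\nu,\tilde\Sigma)$ of minimizers satisfies
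$$\operatorname{tr}\tilde\Sigma+\operatorname{rad}\tilde\mu\le\operatorname{tr}\Sigma+\operatorname{rad}\mu .$$
Its noise is nonzero because $X$ is unbounded. By Theorem 7, $\tilde\Sigma=\Sigma$. The inequality then forces $r=0$ in (5), so the limit is the true representation. ∎

We next improve the estimators in (A) and (B) to the parametric rate. The idea is to use differential equations that $\varphi$ satisfies whatever the generator is.

Let $R$ be the least positive integer with $P(\|X\|\le R)\ge3/4$, and let $B$ be the open ball of radius $1/R$ about the origin. On $B$ we have $\operatorname{Re}\varphi\ge\frac34\cos1-\frac14>0$. The empirical version of $R$, with threshold $3/4-n^{-1/4}$, equals $R$ eventually almost surely, so we may treat $B$ as known.

The vector fields
$$Z_{jl}=(\Sigma t)_j\partial_l-(\Sigma t)_l\partial_j$$
annihilate $Q$ and span the tangent spaces of its level ellipsoids. Below, $Z$ runs over these fields.

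In (A), let $\theta=(\Pi,\Sigma)$, where $\Pi$ is the orthogonal projection onto $S^\perp$. By Theorem 10 we may treat its rank as known. Put $L=\log|\varphi|$. For each column $a$ of $\Pi$, write $\ell(t)=a^\top\Sigma t$ and define
$$D_\theta L=\ell\,Z\partial_aL-(Z\ell)\,\partial_aL .$$

In (B), let $\theta$ consist of $\Sigma$, the weights $w_j$ and the centers $m_j$, so that $\Psi(t)=\sum_jw_je^{im_j^\top t}$. Put $L=\varphi$ and define
$$D_\theta L=\Psi\,ZL-(Z\Psi)\,L .$$

At the true parameter, $D_\theta L=0$ on $B\setminus\{0\}$. This follows from $\partial_aL=2\ell\,g'(Q)$ in (A), and from $L=\Psi f(Q)$ in (B).

Fix test functions $\chi_1,\chi_2,\dots$ on $B\setminus\{0\}$ with $\sum_i\|\chi_i\|_{C^2}^2<\infty$, such that only the zero generalized function annihilates them all. Let $L_n$ be $L$ with $\varphi_n$ in place of $\varphi$. Let $F_n(\theta)\in\ell^2$ be the list of all the numbers $\langle D_\theta L_n,\chi_i\rangle$. Let $\hat\theta_n$ be the local minimizer of $\|F_n(\theta)\|^2$ closest to the estimator of Theorem 10.

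**Theorem 11.** *At every distribution in model (A) or (B), $\hat\theta_n$ is well defined for large $n$ almost surely, and $\sqrt n(\hat\theta_n-\theta)$ converges to a centered normal distribution. In (B) this holds after a suitable labeling of the components.*

**Proof.** We follow the usual argument for minimum distance estimators in a Hilbert space, as in [6]. The main point is to prove that the derivative of the estimating equations is injective.

Integration by parts moves all derivatives onto the $\chi_i$. Hence $F_n(\theta)=A(\theta)L_n$, where $A(\theta):L^1(B)\to\ell^2$ is a bounded linear operator depending smoothly on $\theta$. We regard $\ell^2$ as a real Hilbert space. Almost surely $\varphi_n\to\varphi$ uniformly on $B$. So $F_n$ and its derivatives converge locally uniformly to $F(\theta)=A(\theta)L$ and its derivatives.

In (A),
$$L_n-L=\operatorname{Re}\frac{\varphi_n-\varphi}{\varphi}+O(|\varphi_n-\varphi|^2),$$
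and $E|\varphi_n-\varphi|^2\le1/n$. In (B), $L_n-L=\varphi_n-\varphi$. In both cases $F_n$ at the true parameter is an average of bounded, centered, independent and identically distributed vectors, plus $O_P(1/n)$. So $\sqrt nF_n(\theta)$ has a Gaussian limit.

Suppose that the derivative $T$ of $F$ at the true parameter is injective. In a fixed small coordinate neighborhood, $\|F_n\|^2$ is then eventually strictly convex, and its unique critical point there tends to $\theta$. By Theorem 10 this point is $\hat\theta_n$. Taylor's formula gives
$$\sqrt n(\hat\theta_n-\theta)=-(T^*T)^{-1}T^*\sqrt nF_n(\theta)+o_P(1),$$
which proves the theorem.

To prove injectivity, take a smooth curve $\theta_\tau$ through the true parameter. Denote derivatives at $\tau=0$ by dots, and suppose that $T\dot\theta=0$, that is, $\dot DL=0$. Define
$$L_\tau(t)=g(Q_\tau(t))+\psi(t-\Pi_\tau t)\ \text{ in (A)},\qquad L_\tau=\Psi_\tau f(Q_\tau)\ \text{ in (B)}.$$
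On a small punctured ball, $L_\tau$ is differentiable in $\tau$ as a generalized function. Indeed it is built from pullbacks by smoothly varying submersions, once $\psi$ is viewed as a function on $S$. Since $D_{\theta_\tau}L_\tau=0$ for all small $\tau$, we obtain
$$
D_\theta\dot L=0. \tag{7}
$$

*Model (A).* Here $\dot L=g'(Q)\dot Q-(\dot\Pi t)^\top\nabla\psi$. Fix a nonzero column $a$ of $\Pi$ and put $b=\dot\Pi a$. Differentiating $\Pi_\tau^2=\Pi_\tau$ shows that $b\in S$.

By (7), $\partial_a\dot L/\ell$ is annihilated by every $Z$ on the set $\{\ell>0,\ Q<\delta\}$, for a small $\delta$. The level sets of $Q$ in this set are connected, so the ratio has the form $G(Q)$. Since $\partial_a\psi=0$, this says that
$$
2\ell\dot Q\,g''(Q)+(\partial_a\dot Q)\,g'(Q)-\ell\,G(Q)=\partial_b\psi. \tag{8}
$$

Apply $\partial_a$ once more. The right side vanishes. The left side becomes a $Q$-sum with the term $4\ell^2\dot Q\,g'''(Q)$, and all its other coefficients have degree at most two. If $\dot Q$ is not a multiple of $Q$, then $Q$ does not divide $\ell^2\dot Q$. Lemma 1 then gives $g'''=0$, and $V$ is normal by (F2). So $\dot Q$ is a multiple of $Q$, and $\det\Sigma_\tau=1$ gives $\dot Q=0$.

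The differentiated equation is now $2\ell^2G'(Q)+Q(a)G(Q)=0$. Lemma 1 gives $G'=0$, and hence $G=0$. By (8), $\partial_b\psi=0$ on $\{\ell>0,\ Q<\delta\}$. By invariance along $a$, the same holds near the origin.

Thus $|\Psi(sb)|=1$ for small $s$, so $b^\top U$ is constant and $b\perp S$. Hence $b=0$. Since this holds for every column $a$, we have $\dot\Pi\Pi=0$, and therefore $\dot\Pi=\dot\Pi\Pi+\Pi\dot\Pi=0$.

*Model (B).* Near the origin, (7) says that $\dot L/\Psi$ depends only on $Q$:
$$
(\dot\Psi/\Psi)\,f(Q)+\dot Q\,f'(Q)=G(Q). \tag{9}
$$
As in Lemma 1, integrate over $\{Q=1\}$ against test functions orthogonal to $1$ and $\dot Q$. For any fixed small $s>0$, this shows that $\dot\Psi/\Psi=\alpha+\beta\dot Q$ on $\{Q=s\}$, for some constants $\alpha$ and $\beta$. Thus
$$\sum_j\big[\dot w_j+iw_j\dot m_j^\top t-w_j(\alpha+\beta\dot Q(t))\big]e^{im_j^\top t}$$
vanishes on this ellipsoid, and by analytic continuation on the complex quadric.

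This sum is the Fourier transform of a generalized function supported on the centers. By Lemma 6, each bracket is divisible by $Q-s$, so it equals $c_j(Q-s)$ for a constant $c_j$. The linear terms give $\dot m_j=0$. The quadratic terms show that $c_j/w_j$ does not depend on $j$, and the constant terms then show the same for $\dot w_j/w_j$. Since the weights sum to one, $\dot w_j=0$.

Now (9) reads $\dot Qf'(Q)=G(Q)$. Since $V\ne0$, the generator is not constant near zero. By Lemma 1, $\dot Q$ is a multiple of $Q$, and as before $\dot Q=0$. ∎

In model (A), the estimating equations use only $|\varphi_n|$. They therefore depend on the data only through the differences $X_i-X_j$, whose distribution is symmetric. Skewness plays no part in them.

## 6. Two examples

The first example shows that no projection index built from a fixed finite set of moments can find the principal subspace throughout model (A).

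Let $p=2$ and fix an integer $m$. Gaussian quadrature gives a positive variable $T$ with finite support whose first $m$ moments are those of $\chi^2_2$. Let $W=\sqrt T\,\omega$, where $\omega$ is independent of $T$ and uniform on the unit circle. Then $W$ is spherical and not normal, and its moments up to order $m$ are those of $N(0,I)$. With an independent standard normal $z$, put
$$X=(W_1+z,\ \sqrt2\,W_2),\qquad \tilde X=(\sqrt2\,W_1,\ W_2+z).$$
Both vectors have the moments of $N(0,2I)$ up to order $m$. Their principal subspaces are the two coordinate axes, and Theorem 11 estimates each at rate $n^{-1/2}$.

If instead $W$ has a bivariate $t$ distribution whose degrees of freedom tend to infinity, both vectors converge to $N(0,2I)$ in total variation. So no estimator of $S$ is uniformly consistent over model (A).

The second example shows that boundedness cannot simply be dropped from Corollary 8. Let $V$ be spherical, with a characteristic function $\varphi_0$ that vanishes outside the unit ball. The periodic function $\sum_{j\in\mathbb Z^p}\varphi_0(t+2\pi j)$ has nonnegative Fourier coefficients, namely the values of the density of $V$ on $\mathbb Z^p$. It is therefore the characteristic function of a signal $U$ on $\mathbb Z^p$. The sum $V+U$ has characteristic function $\varphi_0^2$, so this infinite mixture cannot be distinguished from pure spherical noise.

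## 7. Discussion

Principal subspace theorems for mixtures assume that the noise is spherical in the coordinates in which the data happen to be recorded. Theorem 3 shows that, for non-normal elliptical noise and a signal in a proper affine subspace, the distribution of the data itself supplies the right coordinates. The subspace, the shape and the self-consistent projection of Corollary 4 are all determined, and they can be estimated at the parametric rate without moments. Theorem 7 and Corollary 8 give identifiability for thin signals under any elliptical noise.

The estimation results have several limitations. They hold at each fixed distribution, which Section 6 shows to be unavoidable in model (A) unless the noise is kept away from normality. We have not addressed efficiency, and the estimators require nonconvex optimization. For general thin signals we prove consistency but no rate. It would also be useful to know which unbounded curves and surfaces are identifiable when the characteristic function of the noise has no zeros.

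## References

[1] D. Ben-Moshe, Identification of linear regressions with errors in all variables, Econometric Theory 37 (2021) 633–663.

[2] G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, K.-R. Müller, In search of non-Gaussian components of a high-dimensional distribution, J. Mach. Learn. Res. 7 (2006) 247–282.

[3] L. Bordes, S. Mottelet, P. Vandekerkhove, Semiparametric estimation of a two-component mixture model, Ann. Statist. 34 (2006) 1204–1232.

[4] L. Brown, B.M. Schreiber, B.A. Taylor, Spectral synthesis and the Pompeiu problem, Ann. Inst. Fourier 23 (1973) 125–154.

[5] J. Capitao-Miniconi, É. Gassiat, L. Lehéricy, Support and distribution inference from noisy data, preprint, 2023.

[6] M. Carrasco, J.-P. Florens, Generalization of GMM to a continuum of moment conditions, Econometric Theory 16 (2000) 797–834.

[7] A. Delaigle, P. Hall, Methodology for non-parametric deconvolution when the error distribution is unknown, J. R. Stat. Soc. Ser. B 78 (2016) 231–252.

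[8] S. Fortunati, J.-P. Delmas, E. Ollila, Nuisance parameters and elliptically symmetric distributions: a geometric approach to parametric and semiparametric efficiency, arXiv:2506.23213, 2025.

[9] É. Gassiat, S. Le Corff, L. Lehéricy, Deconvolution with unknown noise distribution is possible for multivariate signals, Ann. Statist. 50 (2022) 303–323.

[10] H. Holzmann, A. Munk, T. Gneiting, Identifiability of finite mixtures of elliptical distributions, Scand. J. Statist. 33 (2006) 753–763.

[11] L. Hörmander, The Analysis of Linear Partial Differential Operators I, second ed., Springer, Berlin, 1990.

[12] D.R. Hunter, S. Wang, T.P. Hettmansperger, Inference for mixtures of symmetric distributions, Ann. Statist. 35 (2007) 224–251.

[13] A.M. Kagan, Yu.V. Linnik, C.R. Rao, Characterization Problems in Mathematical Statistics, Wiley, New York, 1973.

[14] E. Lukacs, Characteristic Functions, second ed., Griffin, London, 1970.

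[15] S. Matsuura, H. Kurata, Principal points of a multivariate mixture distribution, J. Multivariate Anal. 102 (2011) 213–224.

[16] O. Reiersøl, Identifiability of a linear relation between variables which are subject to error, Econometrica 18 (1950) 375–389.

[17] M. Rosenblum, J. Rovnyak, Topics in Hardy Classes and Univalent Functions, Birkhäuser, Basel, 1994.

[18] S.M. Schennach, Y. Hu, Nonparametric identification and semiparametric estimation of classical measurement error models without side information, J. Amer. Statist. Assoc. 108 (2013) 177–186.

[19] T. Tarpey, B. Flury, Self-consistency: a fundamental concept in statistics, Statist. Sci. 11 (1996) 229–243.

[20] T. Tarpey, L. Li, B. Flury, Principal points and self-consistent points of elliptical distributions, Ann. Statist. 23 (1995) 103–112.

[21] T. Tarpey, N. Loperfido, Self-consistency and a generalized principal subspace theorem, J. Multivariate Anal. 133 (2015) 27–37.

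[22] D.E. Tyler, F. Critchley, L. Dümbgen, H. Oja, Invariant co-ordinate selection, J. R. Stat. Soc. Ser. B 71 (2009) 549–592.

[23] Z. Wang, Q. Yang, X. Han, Robust inference for spiked eigenspace under elliptical distributions, arXiv:2611.00538, 2026.

[24] S.A. Williams, A partial solution of the Pompeiu problem, Math. Ann. 223 (1976) 183–190.
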